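\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\Dmax}{\Delta_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Bound for Interactive Maximization of BP and Weakly Submodular Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narang, Sadeghi, Ratliff, Fazel and Bilmes bound the regret of MNN-UCB, a kernel bandit algorithm with Nystr\"om sketching, for two classes of set functions: (1) sums of a submodular and a supermodular function (BP), and (2) weakly submodular functions. Their proof imports an analysis of a family of linear programs, and a regret theorem that itself rests on spectral approximation by online row sampling. We give a short, self-contained proof that uses neither. For both classes, the combinatorial part is one tangent-line inequality for an explicit potential. The sketching part follows from the fact that the residuals of the stored points are orthogonal. Beyond elementary linear algebra and probability, we quote only the inequalities of Golden--Thompson and Ville.
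\end{abstract}

\section{Introduction}

An interactive learner must build its solution while it is still finding out what that solution is worth. A recommender, for instance, commits to an item before it sees the user's reaction, and the reaction depends on what the user has already received. \citet{chen17} modeled this as the maximization of unknown submodular functions whose marginal gains lie in a reproducing kernel Hilbert space (RKHS). Since the offline problem is already NP-hard, regret is measured against the fraction of the optimum that the offline greedy algorithm guarantees.

\citet{narang} extended the model to BP and weakly submodular (WS) objectives, in which items can complement each other. Their algorithm, MNN-UCB, saves computation by projecting the data onto a sampled Nystr\"om set. Their main result (Theorem~1 there) bounds its expected regret over $T$ rounds by
\begin{equation}\label{eq:rate}
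\widetilde O\Big(\sqrt T\big(B\sqrt{\lambda\deff}+\deff\big)\Big),
\end{equation}
where $B$ bounds the RKHS norm, $\lambda$ is the regularizer and $\deff$ is the effective dimension. Much of the work in that proof is done by two cited results: Lemma~D.2 of \citet{bai} and Theorem~4.1 of \citet{zenati}.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.45\linewidth}p{0.27\linewidth}}
\toprule
\textbf{Step} & \textbf{Earlier arguments} & \textbf{This paper}\\
\midrule
Greedy ratio & Linear programs indexed by the overlap with the optimum \citep{bian,bai}; or a recursion plus an induction for overlapping runs \citep{neagu} & One potential and one tangent line, errors included (Lemma~\ref{lem:greedy})\\[3pt]
Nystr\"om error & Two-sided spectral approximation by matrix Freedman inequalities \citep{cohen,kors,goranci} & Orthogonality of the stored residuals and Golden--Thompson (Lemma~\ref{lem:residual})\\
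\bottomrule
\end{tabular}
\caption{The two difficult steps behind \eqref{eq:rate}, and how they are proved.}
\label{tab:compare}
\end{table}

\subsection{Contributions}

We prove \eqref{eq:rate} from first principles, for the same algorithm and the same approximation ratios. Table~\ref{tab:compare} shows the two simplifications.

The first concerns the greedy algorithm with errors. Curvature bounds are awkward to prove because the chosen set can overlap the optimum in many patterns. We summarize the pattern by one number: the steps that remain, divided by the optimal items still missing. A potential built from this number drops in each step by at most the error of that step.

The second concerns the sketch. The regret bound does not need the sample to approximate the data covariance. It needs only that the data lie close to the span of the sample. Each stored point adds a direction orthogonal to all earlier ones, so the projections onto these directions sum to at most the identity. Comparing this sum with the sum of its conditional expectations bounds the discarded data. The argument uses no importance weights, normalizing matrix, variance estimate or induction on the accuracy of the leverage scores. It applies directly to adaptively chosen points.

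\subsection{Background and Other Related Work}

\paragraph{Greedy with curvature.} The linear programming method is due to \citet{conforti}. \citet{bian} adapted it to WS functions and \citet{bai} to BP functions. The one-step inequalities we use come from these papers. The short recurrence of \citet{kuhnle} treats curvature at least one, and refers to \citet{conforti} below one.

The closest work is by \citet{neagu}, who prove the bound of \citet{bian}, and a batch version, without linear programs. As their main text describes it, the proof solves a recursion for runs that avoid the optimum and covers the other runs by an induction over the missing optimal items. Its principle is that choosing an optimal item forfeits a curvature credit but speeds up later steps. Lemma~\ref{lem:greedy} rests on the same principle. We aim only at the exponential ratio that \eqref{eq:rate} requires, not their sharper finite-cardinality ratio, and this lets concavity settle all runs at once. Time-dependent weights in a greedy potential are familiar from \citet{harshaw}.

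\paragraph{Online sampling.} \citet{zenati} control their sketch through \citet{kors}, a kernel version of the row sampling of \citet{cohen}. A bandit's inputs depend on its earlier sampling decisions. \citet{goranci} explain why the original analysis of row sampling does not directly cover such streams, and they cover them with a new matrix Freedman inequality. Their conclusion is stronger than we need. Sampling by distance to the current span appears in \citet{deshpande} and, online, in \citet{bhaskara}, for Frobenius error. Our concentration step is the trace method of \citet{aw}; see \citet{tropp} for adapted sequences.

\paragraph{Kernel bandits.} The noise bound and the summation of confidence widths are those of \citet{abbasi}, reproved here for completeness. The idea that the norm of the Nystr\"om residual governs the confidence radius is due to \citet{zenati}.

\section{Problem Formulation}

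Let $V$ be a finite ground set, and write $h(O|A)=h(O\cup A)-h(A)$. A set function is \textbf{MNN} if it is monotone non-decreasing and $h(\emptyset)=0$. There are $m$ unknown MNN functions $h_q$, each identified by a context vector $\phi_q$ and each with an initially empty set $S_q$. Round $t\in[T]$, where $T\ge2$, runs as follows.
\begin{enumerate}
\item An index $u_t\in[m]$ arrives. It may depend on the past.
\item The optimizer picks $v_t\in V\setminus S_{u_t}$. We write $x_t=(\phi_{u_t},S_{u_t},v_t)$.
\item It observes $y_t=\Delta(x_t)+\epsilon_t$, where $\Delta(\phi_q,S,v)=h_q(v|S)$. Then $v_t$ joins $S_{u_t}$.
\end{enumerate}
Let $T_q\le|V|$ be the number of arrivals of $q$, and let $S_q^*$ maximize $h_q$ over sets of at most $T_q$ items.

\begin{definition}[WS function]
An MNN function $h$ is WS with parameters $\gamma,\zeta\in[0,1]$ if
\begin{align}
\textstyle\sum_{v\in O\setminus A}h(v|A)&\ge\gamma\,h(O|A)&&\text{for all }A,O\subseteq V,\label{eq:ratio}\\
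h(v|A')&\ge(1-\zeta)\,h(v|A)&&\text{for all }A\subseteq A'\subseteq V\setminus\{v\}.\label{eq:curv}
\end{align}
The best such constants are its submodularity ratio and generalized curvature.
\end{definition}

\begin{definition}[BP function]
A function $h=f+g$ is BP if $f$ is MNN and submodular, and $g$ is MNN and supermodular. Its curvatures are the least $\kappa_f,\kappa^g\in[0,1]$ such that, for all $v$,
\[
f(v|V\setminus\{v\})\ge(1-\kappa_f)f(v),\qquad g(v)\ge(1-\kappa^g)\,g(v|V\setminus\{v\}).
\]
\end{definition}

\section{Offline Algorithm Robustness}\label{sec:offline}

The two classes need only one analysis, because of the following known fact (compare \citealp[Lemma~C.1]{bai}, and \citealp{bogunovic}).

\begin{lemma}\label{lem:bp}
A BP function is WS with parameters $\gamma=1-\kappa^g$ and $\zeta=\kappa_f$.
\end{lemma}

Put $\alpha(\gamma,\zeta)=(1-e^{-\zeta\gamma})/\zeta$, with $\alpha(\gamma,0)=\gamma$. Given distinct items $v_1,\dots,v_k$, let $A_j=\{v_1,\dots,v_j\}$. The \textbf{slack} of step $j$ is
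\[
r_j=\max_{v\notin A_{j-1}}h(v|A_{j-1})-h(v_j|A_{j-1})\ge0 .
\]

\begin{lemma}\label{lem:greedy}
Let $h$ be WS with parameters $\gamma,\zeta$. For all distinct $v_1,\dots,v_k$ and every set $O$ with $|O|\le k$,
\[
h(A_k)\ge\alpha(\gamma,\zeta)\,h(O)-\sum_{j=1}^k r_j .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:offline}. For the second, the potential is
\[
h(A_j)+F\Big(\frac{k-j}{|O\setminus A_j|}\Big)\,h(O|A_j),\qquad F(x)=\frac{1-e^{-\zeta\gamma x}}{\zeta}.
\]
The first term is the value already collected. The second is the share of the remaining value of $O$ that greedy can still secure.

\section{No-Regret Single Feedback}\label{sec:online}

With $S_q$ now denoting the final sets, the two regrets of \citet{narang} are
\begin{align*}
\mathcal R_{\rm BP}(T)&=\sum_{q=1}^m\big[\alpha(1-\kappa_q^g,\kappa_{q,f})\,h_q(S_q^*)-h_q(S_q)\big],\\
\mathcal R_{\rm WS}(T)&=\sum_{q=1}^m\big[\alpha(\gamma_q,\zeta_q)\,h_q(S_q^*)-h_q(S_q)\big].
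\end{align*}

\begin{assumption}\label{ass}
The function $\Delta$ lies in the RKHS $\mathcal H$ of a kernel $\kk$ with $\kk(x,x)\le1$, and $\|\Delta\|\le B$. Conditionally on the history through the choice of $x_t$, the noise satisfies $\E e^{s\epsilon_t}\le e^{s^2/2}$ for all $s\in\R$.
\end{assumption}

The unit bounds only fix scales. The domain is finite, so any kernel is bounded, and rescaling the rewards covers any i.i.d.\ centered sub-Gaussian noise. We write $\Dmax=\max_x\Delta(x)$, so that $0\le\Delta\le\Dmax\le B$.

\subsection{MNN-UCB Algorithm}

We state the algorithm in feature space. Appendix~\ref{app:formulas} checks that this agrees with the kernel formulas of \citet{narang}.

Let $\psi(x)=\kk(x,\cdot)$ and $\psi_t=\psi(x_t)$, and write $\|w\|_W^2=\langle w,Ww\rangle$. Before round $t$, the data are $\mathbf y_t=(y_s)_{s<t}$ and the operator $\Psi_tw=(\langle\psi_s,w\rangle)_{s<t}$. Thus $\mathbf y_t=\Psi_t\Delta+\boldsymbol\epsilon_t$, where $\boldsymbol\epsilon_t=(\epsilon_s)_{s<t}$.

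The algorithm has stored a set $G_t$ of past rounds, with $G_1=\emptyset$. Let $P_t$ be the orthogonal projection onto the span of $\{\psi_s:s\in G_t\}$, and let $Q_t=I-P_t$. For $\lambda>0$ define
\begin{gather}
W_t=\lambda I+\Psi_t^*\Psi_t,\qquad \widetilde W_t=\lambda I+P_t\Psi_t^*\Psi_tP_t,\notag\\
\mu_t(x)=\langle\psi(x),\widetilde W_t^{-1}P_t\Psi_t^*\mathbf y_t\rangle,\qquad
\sigma_t(x)=\|\psi(x)\|_{\widetilde W_t^{-1}}.\label{eq:mv}
\end{gather}

\paragraph{Selection.} The first item is random. For $t\ge2$, the input $x_t$ maximizes $\mu_t+\beta_t\sigma_t$ over the available inputs.

\paragraph{Nystr\"om sampling.} Given a budget $b$ and an accuracy $\eta\ge0$, a fresh coin stores round $t$ with probability
\begin{equation}\label{eq:p}
p_t=\min\Big\{1,\;b(1+\eta)\frac{\ell_t}{1+\ell_t}\Big\},\qquad
\ell_t=\Big\langle\psi_t,\Big(\lambda I+\sum_{s\in G_t}\omega_s^2\,\psi_s\psi_s^*\Big)^{-1}\psi_t\Big\rangle .
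\end{equation}
The weights $\omega_s$ are determined by the past, and their values play no role below. Our proof therefore covers both the weights printed by \citet{narang} and the usual inverse-probability weights.

\subsection{Confidence Bounds}

Let $K_t$ be the kernel matrix of $x_1,\dots,x_t$. Put
\[
\Gamma_t=\log\det(I+K_t/\lambda),\qquad \Gamma_0=0,\qquad \nu=\frac{2+4\log T}{b-1}.
\]
From now on Assumption~\ref{ass} holds and $b\ge3+4\log T$, so that $\nu\le1$. The next three lemmas are proved in Appendix~\ref{app:online}. The first takes the place of spectral approximation.

\begin{lemma}\label{lem:residual}
With probability at least $1-1/T$, we have $\|\Psi_tQ_t\|^2\le\nu\lambda$ for all $t\le T$.
\end{lemma}

\begin{lemma}[\citealp{abbasi}]\label{lem:noise}
With probability at least $1-1/T$, we have $\|\Psi_t^*\boldsymbol\epsilon_t\|_{W_t^{-1}}^2\le2\log T+\Gamma_{t-1}$ for all $t\le T$.
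\end{lemma}

\begin{lemma}\label{lem:conf}
Let $\beta_t^\circ=B\sqrt{(1+\nu)\lambda}+\sqrt{2\log T+\Gamma_{t-1}}$. When the events of Lemmas~\ref{lem:residual} and~\ref{lem:noise} both hold, every $t\le T$ and every $x$ satisfy
\[
|\mu_t(x)-\Delta(x)|\le\beta_t^\circ\,\sigma_t(x),\qquad \sigma_t(x)\le\sqrt3\,\|\psi(x)\|_{W_t^{-1}} .
\]
\end{lemma}

\subsection{Theoretical Guarantee}

\begin{definition}
$\deff(\lambda,t)=\tr\big(K_t(K_t+\lambda I)^{-1}\big)$, and $\deff=\deff(\lambda,T)$.
\end{definition}

By eigenvalue interlacing, $\deff(\lambda,t)$ is non-decreasing in $t$. For $x\ge0$, the inequality $\log(1+x)\le x$ rearranges to $\log(1+x)\le\frac{x}{1+x}\log(e+ex)$. The eigenvalues of $K_t/\lambda$ are at most $t/\lambda$, and summing over them gives, as in \citet{jezequel},
\begin{equation}\label{eq:gamma}
\Gamma_t\le\deff\log(e+et/\lambda)\qquad(t\le T).
\end{equation}

\begin{theorem}\label{thm}
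Let Assumption~\ref{ass} hold. Suppose that either
\begin{enumerate}
\item[(a)] every $h_q$ is BP, and $\mathcal R=\mathcal R_{\rm BP}(T)$; or
\item[(b)] every $h_q$ is WS, and $\mathcal R=\mathcal R_{\rm WS}(T)$.
\end{enumerate}
Then MNN-UCB with any $b\ge3+4\log T$ and any $\beta_t\ge\beta_t^\circ$ satisfies
\begin{equation}\label{eq:main}
\E[\mathcal R]\le3\Dmax+\E\Big[\big(\Dmax+4\max_{t\le T}\beta_t\big)\sqrt{2T\deff\log(e+eT/\lambda)}\Big].
\end{equation}
In particular, let $d\ge1$ be a deterministic bound on $\deff$, and set
\begin{equation}\label{eq:beta}
\beta_t=C\sqrt\lambda\,B+\sqrt{4\log T+d\log(e+et/\lambda)} .
\end{equation}
If $C=\sqrt2$, or if $C=1$ and also $b\ge1+\beta_T^2$, then
\[
\E[\mathcal R]=\widetilde O\Big(\sqrt T\big(B\sqrt{\lambda d}+d\big)\Big).
\]
\end{theorem}

Here $\widetilde O$ hides the logarithms displayed in \eqref{eq:main} and \eqref{eq:beta}. It treats $\Dmax$ as a constant, as do \citet{zenati}, who take $\Dmax\le1$. For $\lambda\ge1$ this convention is unnecessary, since $\Dmax\le\sqrt\lambda B$.

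\begin{proof}
Let $r_t\in[0,\Dmax]$ be the slack of round $t$ for the function $h_{u_t}$. Apply Lemma~\ref{lem:greedy} to each $h_q$, using Lemma~\ref{lem:bp} in case (a). This gives $\mathcal R\le\sum_tr_t$ on every run.

Suppose the events of Lemmas~\ref{lem:residual} and~\ref{lem:noise} hold, and put $s_t=\|\psi_t\|_{W_t^{-1}}$. For $t\ge2$ and every available $x$, Lemma~\ref{lem:conf} and the selection rule give
\[
\Delta(x)\le\mu_t(x)+\beta_t\sigma_t(x)\le\mu_t(x_t)+\beta_t\sigma_t(x_t)\le\Delta(x_t)+2\sqrt3\,\beta_ts_t .
\]
Hence $r_t\le(\Dmax+4\beta_t)\min\{1,s_t\}$. Since $W_{t+1}=W_t+\psi_t\psi_t^*$, the matrix determinant lemma gives $\Gamma_t-\Gamma_{t-1}=\log(1+s_t^2)\ge\frac12\min\{1,s_t^2\}$. By Cauchy--Schwarz,
\[
\sum_{t=2}^Tr_t\le\big(\Dmax+4\max_t\beta_t\big)\sqrt{2T\Gamma_T}.
\]
The first round costs at most $\Dmax$. The two events fail with total probability at most $2/T$, which costs at most $2\Dmax$ in expectation. With \eqref{eq:gamma}, this proves \eqref{eq:main}.

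It remains to check that \eqref{eq:beta} gives $\beta_t\ge\beta_t^\circ$. Write $\beta_t=Ca+z$ with $a=\sqrt\lambda B$. By \eqref{eq:gamma},
\[
\beta_t^\circ\le a\sqrt{1+\nu}+\sqrt{z^2-2\log T}\le a+z+\frac{a\nu}{2}-\frac{\log T}{z}.
\]
For $C=\sqrt2$ the first inequality suffices. For $C=1$ we have $b-1\ge\beta_t^2\ge4az$ and $2+4\log T\le8\log T$. So $a\nu/2\le(\log T)/z$, and the second inequality suffices.
\end{proof}

\paragraph{Comparison with the original statement.} \citet{narang} leave $b$ unspecified and use \eqref{eq:beta} with $C=1$. That formula omits the term for projection error in the radius of \citet{zenati}. Theorem~\ref{thm} pays for this term in either of two ways: by a larger budget, or by a factor $\sqrt2$ on $B$ with a logarithmic budget. The original bound is printed with $O(\cdot)$, but it inherits the logarithms suppressed by \citet{zenati}. Appendix~\ref{app:logs} shows that they cannot all be dropped. Finally, $\deff$ is random, which is why \eqref{eq:beta} uses a bound $d$. The choice $\beta_t=\beta_t^\circ$ needs no such bound, and \eqref{eq:main} then gives the same rate with $d=\max\{1,\deff\}$ inside the expectation.

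\section{Discussion}

Each simplification comes from proving only what the regret bound uses. Asking for the exponential ratio lets concavity absorb the overlap with the optimum. Asking for a small residual lets orthogonality replace spectral approximation.

\paragraph{Limitations.} We have reproved the main regret theorem only. We do not treat the separate-feedback algorithm of \citet{narang}, and we do not bound $|G_T|$. That quantity determines the running time and, unlike our regret bound, depends on the weights $\omega_s$.

\appendix

\section{Proofs from Section~\ref{sec:offline}}\label{app:offline}

\begin{proof}[Proof of Lemma~\ref{lem:bp}]
For $A\subseteq A'\subseteq V\setminus\{v\}$,
\begin{align*}
f(v|A)&\ge f(v|A')\ge f(v|V\setminus\{v\})\ge(1-\kappa_f)f(v)\ge(1-\kappa_f)f(v|A),\\
g(v|A')&\ge g(v|A)\ge g(v)\ge(1-\kappa^g)g(v|V\setminus\{v\})\ge(1-\kappa^g)g(v|A').
\end{align*}
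All gains are non-negative, so $h(v|A')\ge(1-\kappa_f)h(v|A)$ and $h(v|A)\ge(1-\kappa^g)h(v|A')$. The first inequality is \eqref{eq:curv}. Summing the second while the items of $O\setminus A$ are added to $A$ one at a time gives \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
By monotonicity we may assume $|O|=k\ge1$. On $[0,1]$, the function $F(x)=\int_0^x\gamma e^{-\zeta\gamma s}\,ds$ is concave and satisfies
\[
F'=\gamma(1-\zeta F)\le\gamma,\qquad 0\le F(x)\le x,\qquad F(1)=\alpha(\gamma,\zeta).
\]
Let $\rho_j=(k-j)/|O\setminus A_j|\in(0,1]$ for $j<k$, and let $\rho_k=0$. Define
\[
U_j=h(A_j)+F(\rho_j)\,h(O|A_j).
\]
Then $U_0=\alpha(\gamma,\zeta)h(O)$ and $U_k=h(A_k)$, so it suffices to show $U_j-U_{j-1}\ge-r_j$.

Fix $j$, and write $a=h(v_j|A_{j-1})$, $D=h(O|A_{j-1})$, $n=|O\setminus A_{j-1}|$, $x=\rho_{j-1}$ and $y=\rho_j$. Put $c=\zeta$ if $v_j\notin O$, and $c=1$ if $v_j\in O$. By \eqref{eq:ratio} and \eqref{eq:curv} respectively,
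\[
a+r_j\ge\gamma D/n,\qquad h(O|A_j)=D-a+h(v_j|O\cup A_{j-1})\ge D-ca .
\]
If $v_j\notin O$, then $n(x-y)=1$. If $v_j\in O$, then $nx=1+(n-1)y$, so $n(x-y)=1-y\le1-F(y)$. Use $F'=\gamma(1-\zeta F)$ in the first case and $F'\le\gamma$ in the second. In both, the tangent line at $y$ gives
\[
F(x)-F(y)\le(x-y)F'(y)\le\frac\gamma n\big(1-cF(y)\big).
\]
Since $0\le1-cF(y)\le1$, we conclude that
\[
U_j-U_{j-1}\ge a+F(y)(D-ca)-F(x)D\ge\big(1-cF(y)\big)\Big(a-\frac{\gamma D}{n}\Big)\ge-r_j.\qedhere
\]
\end{proof}

\section{Discussion and Proofs from Section~\ref{sec:online}}\label{app:online}

\subsection{Proofs of Lemmas~\ref{lem:residual}--\ref{lem:conf}}

We quote two classical facts.
\begin{itemize}
\item Real symmetric matrices $X,Y$ satisfy $\tr e^{X+Y}\le\tr(e^Xe^Y)$ \citep{golden,thompson}.
\item A non-negative supermartingale that starts at $1$ ever reaches a level $a>0$ with probability at most $1/a$ \citep{ville}.
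\end{itemize}
Lemmas~\ref{lem:residual} and~\ref{lem:noise} involve $\psi_1,\dots,\psi_T$ only through their inner products. Running Gram--Schmidt on these vectors as they arrive embeds them isometrically in $\R^T$, with the coordinates of $\psi_t$ determined by $x_1,\dots,x_t$. We prove these two lemmas in those coordinates.

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Let $z_t=Q_t\psi_t$, and let $\Pi_t$ be the orthogonal projection onto its span, so that $z_tz_t^*=\|z_t\|^2\Pi_t$. Let $\chi_t\in\{0,1\}$ indicate that round $t$ is stored. Then $P_{t+1}=P_t+\chi_t\Pi_t$, and hence
\begin{equation}\label{eq:orth}
\sum_{t\le T}\chi_t\Pi_t=P_{T+1}\preceq I .
\end{equation}

We first replace $\chi_t$ by $p_t$ in this sum. Put $\xi_t=p_t/2-\chi_t$ and $M_t=\sum_{s\le t}\xi_s\Pi_s$. Since $e^{\xi_t\Pi_t}=I+(e^{\xi_t}-1)\Pi_t$, Golden--Thompson gives
\[
\tr e^{M_t}\le\tr e^{M_{t-1}}+(e^{\xi_t}-1)\tr(e^{M_{t-1}}\Pi_t).
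\]
Condition on everything before the coin of round $t$. The last trace is then fixed and non-negative, and $\E e^{\xi_t}=e^{p_t/2}\big(1-(1-e^{-1})p_t\big)\le e^{p_t/2}(1-p_t/2)\le1$. Therefore $\E\tr e^{M_T}\le\tr I=T$. By Markov's inequality, with probability at least $1-1/T$ we have $\tr e^{M_T}\le T^2$, and so $M_T\preceq(2\log T)I$. On this event, \eqref{eq:orth} gives
\[
\sum_{t\le T}p_t\Pi_t\preceq(2+4\log T)\,I .
\]

Next we bound the discarded residuals. The operator inverted in \eqref{eq:p} is positive definite and acts as $\lambda I$ on the range of $Q_t$. Thus $\ell_t\ge\|z_t\|^2/\lambda$. If round $t$ is discarded, then $p_t<1$, so $b\ell_t\le p_t(1+\ell_t)\le p_t+\ell_t$. Hence $\|z_t\|^2\le\lambda p_t/(b-1)$, and
\[
\sum_{t:\,\chi_t=0}z_tz_t^*\preceq\frac{\lambda}{b-1}\sum_{t\le T}p_t\Pi_t\preceq\nu\lambda I .
\]
Finally, let $s<t$. Then $Q_t\psi_s=Q_tz_s$, and this vector is zero if round $s$ was stored. So for every $w$,
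\[
\|\Psi_tQ_tw\|^2=\sum_{s<t:\,\chi_s=0}\langle z_s,Q_tw\rangle^2\le\nu\lambda\|w\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
For fixed $w\in\R^T$, Assumption~\ref{ass} makes $\exp\big(\langle\Psi_tw,\boldsymbol\epsilon_t\rangle-\frac12\|\Psi_tw\|^2\big)$ a non-negative supermartingale in $t$ that starts at $1$. So is its average over $w\sim N(0,\lambda^{-1}I)$. Completing the square, and using $\det(W_t/\lambda)=e^{\Gamma_{t-1}}$, shows that this average equals
\[
\exp\Big(\tfrac12\|\Psi_t^*\boldsymbol\epsilon_t\|_{W_t^{-1}}^2-\tfrac12\Gamma_{t-1}\Big).
\]
Apply Ville's inequality at level $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We work in $\mathcal H$ and drop the index $t$. Let $w=\widetilde W^{-1}\psi(x)$. Then
\[
\sigma(x)^2=\|\Psi Pw\|^2+\lambda\|w\|^2\ge\|Pw\|_W^2 .
\]
Subtracting $\Delta(x)=\langle\widetilde Ww,\Delta\rangle$ from $\mu(x)=\langle\Psi Pw,\Psi\Delta+\boldsymbol\epsilon\rangle$ gives
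\[
\mu(x)-\Delta(x)=\big[\langle\Psi Pw,\Psi Q\Delta\rangle-\lambda\langle w,\Delta\rangle\big]+\langle Pw,\Psi^*\boldsymbol\epsilon\rangle .
\]
By Cauchy--Schwarz, the bracket has absolute value at most
\[
\sigma(x)\sqrt{\|\Psi Q\Delta\|^2+\lambda\|\Delta\|^2}\le\sigma(x)B\sqrt{(1+\nu)\lambda}.
\]
The last term has absolute value at most $\|Pw\|_W\|\Psi^*\boldsymbol\epsilon\|_{W^{-1}}\le\sigma(x)\sqrt{2\log T+\Gamma_{t-1}}$. This proves the first claim.

For the second, every $u\in\mathcal H$ satisfies $\|\Psi u\|^2\le2\|\Psi Pu\|^2+2\nu\lambda\|u\|^2$. Since $\nu\le1$, we get $W\preceq3\widetilde W$, and so $\widetilde W^{-1}\preceq3W^{-1}$.
\end{proof}

\subsection{Remarks on the kernel formulas}\label{app:formulas}

Drop the index $t$, let $X$ be the past inputs, and let $Z$ have columns $\psi_s$ for $s\in G$. If $K_{GG}=Z^*Z$ is singular, omit redundant columns; this leaves $P$ unchanged. The subroutine \textsc{MVCalc} of \citet{narang} maintains $\Lambda=(K_{GX}K_{XG}+\lambda K_{GG})^{-1}=(Z^*WZ)^{-1}$. It returns the mean and variance
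\[
\kk_G(x)^\top\Lambda K_{GX}\mathbf y,\qquad
\lambda^{-1}\kk(x,x)+\kk_G(x)^\top(\Lambda-\lambda^{-1}K_{GG}^{-1})\kk_G(x),
\]
where $\kk_G(x)=Z^*\psi(x)$. We have $P=ZK_{GG}^{-1}Z^*$ and $\widetilde W=PWP+\lambda Q$. Multiplying out shows $\widetilde W^{-1}=Z\Lambda Z^*+\lambda^{-1}Q$, so these two expressions are $\mu(x)$ and $\sigma(x)^2$ from \eqref{eq:mv}.

For the sampling rule, let $Y$ have columns $\omega_s\psi_s$ for $s\in G$, together with $\psi_t$. Their leverage score is
\[
\hat\tau_t=\frac{1+\eta}{\lambda}\big\langle\psi_t,\big(I-Y(Y^*Y+\lambda I)^{-1}Y^*\big)\psi_t\big\rangle
=(1+\eta)\big\langle\psi_t,(\lambda I+YY^*)^{-1}\psi_t\big\rangle .
\]
By Sherman--Morrison this equals $(1+\eta)\ell_t/(1+\ell_t)$. Their sampling probability $\min\{1,b\hat\tau_t\}$ is therefore \eqref{eq:p}.

\subsection{Remarks on the logarithmic factors}\label{app:logs}

This example is not used in the proof. Let $T\ge16$. Take one modular function with $T$ items of value $\delta=\sqrt{(\log T)/T}$ and $T$ items of value $0$, and no noise. Let the kernel be $1$ between items of the same type and $0$ otherwise. Take $\lambda=B=1$, $d=2$ and any $b\ge2$, with $\beta_t$ as in \eqref{eq:beta}. The approximation ratio is $1$.

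The first item chosen of each type is stored with probability one. So a type of value $a$ that has been chosen $n$ times has upper confidence bound $an/(n+1)+\beta_t/\sqrt{n+1}$. Suppose at most $T/8-1$ worthless items are chosen. At the last choice of a valuable item we would then have
\[
\delta+\beta_t\sqrt{2/T}\ge\beta_t\sqrt{8/T},
\]
which contradicts $\beta_t\ge2\sqrt{\log T}$. The regret is thus at least $(T/8-1)\delta=\Omega(\sqrt{T\log T})$, while $B$, $\lambda$ and $\deff$ stay bounded. So \eqref{eq:rate} has to be read up to logarithmic factors.

\end{document}
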